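# The Limits of Uncalibrated Screening: Minimax Regret Exponents for Every Fixed Number of Rounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Before allocating a scarce resource, it is optimal to screen a band of units around the allocation cutoff. Placing that band requires calibrated risks. We ask how much is lost when only the ranking of the risks is known, but the $k$ screenings can be spread over $r$ rounds. We assume independent outcomes, a correct ranking, and risks near the cutoff bounded away from 0 and 1. For every fixed $r$, we prove that the minimax regret against optimal sequential screening is $k^{\gamma_r}$ up to polylogarithmic factors, where an explicit recursion gives
$$\gamma_1,\gamma_2,\ldots=1,\ \tfrac23,\ \tfrac12,\ \tfrac25,\ \tfrac13,\ \tfrac5{18},\ \tfrac5{21},\ \tfrac{13}{63},\ \ldots$$
Rates were previously known for one and two rounds. The pattern $2/(r+1)$ breaks at the sixth round, and $1/\gamma_r=r-\Theta(\log r)$. With calibrated risks the exponent for $t$ rounds is known to be $2^{-t}$, so matching it from a ranking takes $2^t+\Theta(t)$ rounds.

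## 1 Introduction

Social programs and humanitarian operations often combine a risk model with a limited number of field visits. Cortes-Gomez, Dulce Rubio, Patiño and Wilder [1] determine where those visits should go when the model is Bayes-optimal. They should cover a band of units that straddles the allocation cutoff, with endpoints that depend on the risk distribution. The authors also show that fixed bands can lose much of the value of screening, and they leave the effect of estimation error as an open direction.

A model may order units correctly and still misstate their probabilities. Screening offers a remedy, because early visits show where later visits should go. If units can be screened one at a time, the ranking alone suffices for an optimal policy [2]. Field campaigns, however, run in a few waves. This raises the question: *how many rounds of screening does it take to make up for missing calibration?*

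We study it in a finite population with independent outcomes, a correct ranking, and risks near the cutoff bounded away from 0 and 1. The number of rounds $r$ is fixed and the screening budget $k$ grows. We make three contributions.

- We prove that every $r$-round policy without access to the risks has worst-case regret at least $k^{\gamma_r}/\operatorname{polylog}k$. Policies may randomize and choose their round sizes adaptively. The bound persists if every risk is known to within $0.01$.
- We give a policy that attains the exponent $\gamma_r$ for every $r$.
- We deduce an exponential exchange rate between calibration and rounds. Matching the exponent of one, two or three calibrated rounds takes exactly 3, 7 or 13 uncalibrated rounds.

The irregular exponents come from aleatoric uncertainty. Randomness in the outcomes moves the edges of the ideal band by about $\sqrt k$ ranks. No risk profile can be steep everywhere in that range, so exploration close to an edge is cheap on average. Below that scale, the noise in the outcomes helps the decision-maker.

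## 2 Related work

Cai et al. [3] study information acquisition before allocation and compute optimal policies by linear programming. Our model is the finite-population version of [1], with hard budgets and several screening rounds.

The closest work is by Zhang et al. [2]. They prove that sequential screening at the margin is optimal and uses only ranks, in the spirit of classical results on testing threshold functions [4, 5]. For known independent risks, they show that the worst-case loss from $r$ rounds is $\Theta_r(k^{2^{-r}}(\log k)^{1/2-2^{-r}})$. For dependent outcomes that preserve the ranking, they obtain $(\sqrt3/36+o(1))k$ for one round and $\Theta(k^{2/3})$ for two, and they list $r\ge3$ as open. Those two results use rank-only policies and mixtures of independent laws, so they also give the rank-only rates for $r\le2$, with no restriction on the risks. Our exponents are new for $r\ge 3$, where the lower bound inherited from [2] has exponent $2^{-r}$.

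We borrow several ideas from [2]: commuting two screenings, estimating error counts from a pilot sample, committing to the units that all plausible plans share, and charging regret to an imbalance between the two sides of the cutoff. Hiding one perturbation per round is standard for batched bandits [6, 7]. The new difficulty here is that the location of a useful perturbation is itself random. We handle it with a random family of perturbations and an identity for adding one of them, analogous to Mecke's formula for Poisson processes.

## 3 Setup: Screening in Rounds without Calibration

There are $N$ units, ranked so that their risks satisfy $\mu_1\ge\dots\ge\mu_N$. The vulnerability statuses $Y_i\sim\mathrm{Bernoulli}(\mu_i)$ are independent. A decision-maker screens at most $k$ units, observing their $Y_i$, and then allocates the resource to $B$ units, screened or not. We assume $k\le\min(B,N-B)$. In the notation of [1], $k=\alpha N$ and $B=\beta N$.

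The *value* of a policy is the expected number of vulnerable recipients. Let $V^*(\mu)$ be the largest value of any fully sequential policy that knows $\mu$. The *regret* $\mathrm{Reg}$ of a policy is $V^*(\mu)$ minus its value.

An *$r$-round policy* screens $r$ batches, each chosen after seeing the outcomes of the earlier ones. It is *rank-only* if it does not depend on $\mu$. We may assume that it uses all $k$ screenings, since extra observations can be ignored.

**Errors.** Call ranks $1,\dots,B$ the *upper* side and the rest the *lower* side. The upper unit of *depth* $a$ has rank $B+1-a$, and the lower unit of depth $b$ has rank $B+b$. An *error* is an upper unit with $Y=0$ or a lower unit with $Y=1$. The error probabilities $u_a=1-\mu_{B+1-a}$ and $\ell_b=\mu_{B+b}$ are nonincreasing in depth.

Let $\mathcal P_\eta$ be the set of profiles with $u_k,\ell_k\ge\eta$. Equivalently, the $2k$ units nearest the cutoff have risks in $[\eta,1-\eta]$. We study
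$$\mathcal R_r(k)=\inf_{\text{rank-only }r\text{-round policies}}\ \sup_{\mu\in\mathcal P_\eta}\mathrm{Reg}.$$

**Remark 1.** Suppose the risks are drawn from a fixed density on $[0,1]$, with $\alpha<\beta$ and $\alpha+\beta<1$ as in [1]. Then for some $\eta>0$, the profile lies in $\mathcal P_\eta$ with probability tending to one.

**Balance.** Let $U(a)$ and $L(b)$ count the upper and lower errors up to depths $a$ and $b$. For a set $S$, let $U(S)$ and $L(S)$ count its upper and lower errors, and call $D(S)=U(S)-L(S)$ its *imbalance*. The function
$$H(b)=L(b)-U(k-b),\qquad 0\le b\le k,$$
is nondecreasing, has steps of at most 2, and satisfies $H(0)\le0\le H(k)$. So there is a *balance point* $b^*$ with $|H(b^*)|\le1$. Fix any rule for choosing one, and put $a^*=k-b^*$. The *ideal band* $Z$ consists of the $a^*$ shallowest upper units and the $b^*$ shallowest lower units. It is the realized counterpart of the band in [1].

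## 4 The Price of Missing Calibration

### 4.1 Optimal Sequential Screening

Given a screened set $S$, the *tentative allocation* takes the screened positives and fills the remaining places with the highest-ranked unscreened units. For $|S|<k$, let $I(S)$ be the last unscreened unit it includes and $J(S)$ the first unscreened unit it excludes. The *gain* of an allocation is its number of positives minus $\sum_{i\le B}Y_i$. Let $\tau_U(g)$ and $\tau_L(g)$ be the depths of the $g$-th errors on the two sides, taken to be infinite if these do not exist.

**Proposition 1** (Zhang et al. [2, Theorems 1 and 2]). *From any state $S$ with $|S|<k$, it is optimal to screen either $I(S)$ or $J(S)$ next, and to finish with the tentative allocation. A policy that always does so has gain $\#\{g\ge1:\tau_U(g)+\tau_L(g)\le k+1\}$.*

Define $G=\max_{a+b=k}\min\{U(a),L(b)\}=\#\{g\ge1:\tau_U(g)+\tau_L(g)\le k\}$. Proposition 1 gives
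$$\mathbb EG\ \le\ V^*(\mu)-\sum_{i\le B}\mu_i\ \le\ \mathbb EG+1.\tag{1}$$

### 4.2 Minimax Regret in $r$ Rounds

For $\gamma\in[0,1]$, define
$$x_0=1,\qquad x_{j+1}=x_j-\tfrac12\min\bigl\{x_j,\ \gamma+(\tfrac12-x_j)_+\bigr\}.\tag{2}$$
The update is continuous, increasing in $x_j$ and nonincreasing in $\gamma$. Hence $x_{r-1}-\gamma$ is strictly decreasing in $\gamma$. It is positive at $0$ and nonpositive at $1$. Let $\gamma_r$ be its unique zero.

**Theorem 1 (Minimax Regret of Rank-Only Screening).** *Fix $r\ge1$ and $\eta\in(0,1/5]$. There are constants $C$ and $k_0$, depending only on $r$ and $\eta$, such that whenever $k_0\le k\le\min(B,N-B)$,*
$$\frac{k^{\gamma_r}}{(\log k)^{4r+12}}\ \le\ \mathcal R_r(k)\ \le\ C\,k^{\gamma_r}(\log k)^{4r}.$$
*The lower bound holds for the average regret under one prior, supported on profiles whose error probabilities all lie in $[0.24,0.25]$.*

To interpret the recursion, put $R=k^{\gamma_r}$, $w_j=k^{x_j}$ and $\varphi(w)=\min\{1,w/\sqrt k\}$. Then (2) becomes
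$$w_0=k,\qquad s_j=\min\Bigl\{w_j,\frac R{\varphi(w_j)}\Bigr\},\qquad w_{j+1}=\frac{w_j}{\sqrt{s_j}},\qquad w_{r-1}=R.\tag{3}$$

*Proof sketch.* The lower bound is proved in Appendix B and the upper bound in Appendix C. Both follow three steps.

*Step 1: Exploration has a price.* Suppose that after $j$ rounds the edges of the ideal band are located to within $w_j$ ranks. A screening in this window may miss the band, at a cost comparable to the change in risk across the window. Since the edges are spread over $\sqrt k$ ranks, the expected change is $O(\varphi(w_j))$.

*Step 2: The price limits precision.* A regret allowance of $R$ pays for $R/\varphi(w_j)$ such screenings, and the window holds only about $w_j$ units. With $s_j$ observations, the window shrinks to $w_j/\sqrt{s_j}$. For the lower bound, we scatter linear ramps of height about $s_j^{-1/2}$ over the profile. A ramp near the edges cannot be detected in time. It also moves the edges and makes screenings beyond them costly.

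*Step 3: The last round must commit.* The remaining uncertainty $w_{r-1}$ becomes an imbalance between the two sides, which costs regret of the same order. The best allowance therefore satisfies $w_{r-1}=R$. ∎

### 4.3 Relative Value of Calibration and Rounds

| Rounds $r$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 |
|---|---|---|---|---|---|---|---|---|---|
| Ranking only, $\gamma_r$ | 1 | 2/3 | 1/2 | 2/5 | 1/3 | 5/18 | 5/21 | 13/63 | 13/72 |
| Known risks [2] | 1/2 | 1/4 | 1/8 | 1/16 | 1/32 | 1/64 | 1/128 | 1/256 | 1/512 |

*Table 1: Exponents of the worst-case regret.*

**Corollary 1.** *We have $\gamma_r\le2/(r+1)$, with equality exactly when $r\le5$, and $1/\gamma_r=r-\Theta(\log r)$ as $r\to\infty$. The least $r$ with $\gamma_r\le2^{-t}$ is $3,7,13$ for $t=1,2,3$, and is $2^t+\Theta(t)$ in general.*

On $\mathcal P_\eta$, three uncalibrated rounds therefore recover the worst-case guarantee of the best calibrated single batch, up to logarithms. Two rounds do not.

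**Remark 2.** The prior in Theorem 1 is a mixture of independent laws with a common order, so it belongs to the order-preserving class of [2]. The policy of Proposition 1 is optimal for all its components at once. Hence the $r$-round loss left open in [2] is at least $k^{\gamma_r}/\operatorname{polylog}k$. We do not claim a matching upper bound for that larger class.

## 5 Computing a Rate-Optimal Policy

The policy keeps a planned split of the remaining screenings between the two sides. In each round but the last, it carries out the plan except for a reserve of about $w_j$ units per side. It also screens about $s_j$ random units just beyond the committed ones. These estimate the error counts in the window, and the next plan is the split with the smallest estimated imbalance. The last round carries out the whole plan. Appendix C gives the details.

## 6 Discussion and Limitations

Calibration and feedback are substitutes, but at a steep rate. With known risks, each further round halves the regret exponent. With only a ranking, halving it takes about twice as many rounds in total.

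Our results are asymptotic, with $r$ fixed. We have not optimized the logarithmic factors, which are large at practical budgets. The upper bound needs independent outcomes, exact screening, a correct ranking, and risks near the cutoff bounded away from 0 and 1. We have not determined whether the same exponents hold for $r\ge3$ without the last condition.

## References

[1] S. Cortes-Gomez, M. Dulce Rubio, C. Patiño and B. Wilder. The limits of AI-driven allocation: Optimal screening under aleatoric uncertainty. arXiv:2605.07979.

[2] X. Zhang, J. Li, Y. Li, Y. Liu, Z. Ma, T. Huo and S. Song. The price of batching in top-k selection. arXiv:2612.48209.

[3] W. Cai, J. Gaebler, N. Garg and S. Goel. Fair allocation through selective information acquisition. *AIES*, 2020.

[4] J. Halpern. Fault testing for a k-out-of-n system. *Operations Research* 22(6), 1974.

[5] H. Kowshik and P. R. Kumar. Optimal ordering of transmissions for computing Boolean threshold functions. arXiv:1004.5571.

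[6] V. Perchet, P. Rigollet, S. Chassang and E. Snowberg. Batched bandit problems. *Annals of Statistics* 44(2), 2016.

[7] Z. Gao, Y. Han, Z. Ren and Z. Zhou. Batched multi-armed bandits problem. *NeurIPS*, 2019.

[8] W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association* 58, 1963.

## A Notation

| Symbol | Definition |
|---|---|
| $\Lambda$ | $(\log k)^2$ |
| $e_i$ | Error probability of unit $i$ |
| $i_t$, $S_t$ | The $t$-th screened unit and the set of the first $t$, with each round listed in some order |
| $S^j$, $K^j$, $D^j$ | Screened set, remaining budget and imbalance after $j$ rounds |
| Flat profile | All error probabilities lie in $[0.24,0.25]$ |

Asymptotic notation refers to $k\to\infty$. Constants depend only on $r$, and in Appendix C also on $\eta$. By (3), $w_j\ge s_j\ge R$ for $0\le j\le r-1$, so these quantities exceed every power of $\Lambda$.

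Reversing the ranks and complementing both the outcomes and the allocation exchanges the two sides and preserves gains. We call this *symmetry*.

We use the Azuma–Hoeffding and Bernstein inequalities. We also use the standard *anti-concentration bound*: a signed sum of independent Bernoulli variables with total variance $v$ takes each value with probability $O(v^{-1/2})$.

## B Proofs

### B.1 The cost of a misplaced screening

Starting from $S$ with $|S|<k$, repeatedly screen the current unit $I$ until $k-1$ units are screened. Call the resulting set $S^+$, and write $I^+=I(S^+)$ and $J^+=J(S^+)$. These depend only on $S$ and the outcomes.

A positive answer moves $I$ to the next unscreened unit above and leaves $J$ fixed. A negative answer makes the old $J$ the new $I$ and moves $J$ to the next unscreened unit below. Therefore:

(∗) $J$ never moves up, and the $k$-element set $S^+\cup\{I^+\}$ contains an interval of ranks that includes $S^+\setminus S$ and ends just before $J^+$.

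**Lemma 1.** *For any policy and profile, with $I_t^+$ and $J_t^+$ computed from $S_{t-1}$,*
$$\mathrm{Reg}\ \ge\ \mathbb E\sum_{t=1}^k(1-\mu_{I_t^+})(\mu_{J_t^+}-\mu_{i_t})_+.$$

*Proof.* Let $V(S)$ be the optimal value from state $S$, and $Q(S,i)$ the optimal value if $i$ must be screened next. By telescoping, it suffices to show that
$$V(S)-Q(S,i)\ \ge\ \mathbb E\bigl[(1-\mu_{I^+})(\mu_{J^+}-\mu_i)_+\bigr],$$
where the expectation is over the unscreened outcomes.

If $i$ is ranked at or before $J(S)$, the right side is zero by (∗). Otherwise, we induct on $k-|S|$. With one screening left, screening $I$ improves the tentative allocation by $(1-\mu_I)\mu_J$, and screening $i$ improves it by $(1-\mu_I)\mu_i$. This is the base case.

Suppose at least two screenings are left. After $i$ is screened, the unit $I=I(S)$ is the new $I$ if $Y_i=0$ and the new $J$ if $Y_i=1$. By Proposition 1, it is an optimal next screening in both cases. Exchanging the two screenings gives $Q(S,i)=\mathbb E\,Q(S\cup\{I\},i)$. Also $V(S)=\mathbb E\,V(S\cup\{I\})$. The induction hypothesis at $S\cup\{I\}$ completes the proof. ∎

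**Lemma 2.** *Let the profile be flat, let $k$ be large, and let $w$ be an integer with $\Lambda\le w\le k/100$. Call a unit* far *if it is lower with depth greater than $b^*+2w$, or upper with depth greater than $a^*+2w$. Let $X$ be the number of far units that a policy screens. Put*
$$v=\min\{\ell_{b^*+w}-\ell_{b^*+2w},\ u_{a^*+w}-u_{a^*+2w}\}$$
*if $k/3\le b^*\le2k/3$, and $v=0$ otherwise. Then $\mathbb E[v\min(X,w)]\le10\,\mathrm{Reg}+1$.*

*Proof.* Each $S_{t-1}^+$ is the screened set of an adaptive procedure. Let $T$ range over the $O(k)$ sets that consist of the units on one side with depth at most $d$, or with depth greater than $d$, for $0\le d\le k$. With probability at least $1-1/k$, every set $A$ of the form $T\cap S_{t-1}^+$ or $T\setminus S_{t-1}^+$ satisfies
$$\bigl|\#\{\text{errors in }A\}-|A|/4\bigr|\le0.01|A|+O\bigl(\sqrt{|A|\log k}\bigr).\tag{4}$$
For the first form, apply Azuma's inequality to the successive screenings in $T$, with a union bound over their number. For the second, condition on the screenings and apply Hoeffding's inequality. Assume (4) from now on.

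*Claim: if $S=S_{t-1}$ contains at most $w$ far units, then $J^+$ is upper or has depth at most $b^*+w$.*

Suppose instead that $J^+$ is lower with depth $b^*+y+1$, where $y\ge w$. The interval in (∗) has length at most $k$ and ends below $Z$. So it contains no upper unit outside $Z$, and at most $y$ lower units outside $Z$. Since $|S\setminus Z|\le5w$, we get $|S^+\setminus Z|\le6y$. As $|Z|=|S^+|+1$, the symmetric difference of $S^+$ and $Z$ has at most $13y$ units.

Write the number of lower units in $S^+$ as $b^*+x$, so that it has $a^*-x-1$ upper units. Apply (4) to the upper and lower parts of $S^+\setminus Z$ and $Z\setminus S^+$. Since $|D(Z)|\le1$,
$$|D(S^+)+x/2|\le0.13y+o(y)\le y/5.$$

Let $n$ count the lower units ranked before $J^+$ that are not in $S^+$. The tentative allocation has $B=(B-U(S^+))+L(S^+)+n$ members, so $n=D(S^+)$. Counting all lower units before $J^+$ gives $b^*+y\le b^*+x+n$. Thus $y\le x+2n\le2y/5$. This contradiction proves the claim.

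By the claim, each lower unit among the first $w$ far screenings contributes at least $v/5$ to the sum in Lemma 1. The symmetric version of Lemma 1 handles the upper units. Adding the two bounds gives $10\,\mathrm{Reg}$. The event that (4) fails contributes at most 1. ∎

### B.2 The cost of imbalance

**Lemma 3.** *Let $f_t$ be the shallowest unit outside $S_{t-1}$ on the same side as $i_t$.*

*(a) A policy that ends with the tentative allocation satisfies*
$$\mathrm{Reg}\le1+\mathbb E\sum_{t=1}^k(e_{f_t}-e_{i_t})+\mathbb E|D(S_k)|.$$

*(b) On a flat profile, every policy satisfies $\mathbb E|D(S_k)|\le7\,\mathrm{Reg}+O(\Lambda)$.*

*Proof.* At time $t$, reorder each side by listing its screened units in the order of screening, followed by the others in order of depth. Let $G_t$ be the value of $G$ for these orders, so $G_0=G$. We first show that
$$0\le\mathbb E[G_{t-1}-G_t]\le\mathbb E[e_{f_t}-e_{i_t}].\tag{5}$$

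Condition on the history before screening $t$ and on $i_t$. Use positions in the orders at time $t-1$. By symmetry, take $i_t$ lower. Let $p$ be its position, and let $q<p$ be the number of lower units already screened. We have
$$G_{t-1}=\sum_g\mathbf 1\{L(b_g)\ge g\},\qquad b_g=k-\tau_U(g),$$
where terms with $b_g<0$ are omitted.

Moving $i_t$ forward changes the prefix of length $b$ only if $q<b<p$. In that case $i_t$ replaces the unit at position $b$. The expected decrease in term $g$ is therefore the expectation of
$$\mathbf 1\{q<b_g<p,\ L(b_g-1)=g-1\}\cdot\bigl(e_{\text{unit at }b_g}-e_{i_t}\bigr).$$
When the indicator is 1, the second factor lies in $[0,e_{f_t}-e_{i_t}]$. At most one indicator is 1, because $L(b_g-1)-g$ is strictly decreasing in $g$. This proves (5).

Now write $A=\min\{U(S_k),L(S_k)\}$ and $d=|D(S_k)|$. Then $A\le G_k\le A+d$. The second inequality holds because every split uses, on at least one side, no more units than the policy screened there.

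The tentative allocation exchanges $A$ pairs of known errors. It makes $d$ further exchanges, each between a known error and an unscreened unit on the other side. Such an exchange gains 1 if the unscreened unit is an error, and 0 otherwise.

(a) The gain is at least $A\ge G_k-d$. Apply (1) and (5).

(b) The tentative allocation is optimal given the observations, so the expected gain of any policy is at most $\mathbb E[A+d/4]$.

In the final order of either side, each entry is an error with conditional probability in $[0.24,0.25]$ given the earlier entries. So with probability $1-O(k^{-2})$, every run of at least $\Lambda$ consecutive entries among the first $k$ has an error fraction in $[0.2,0.3]$.

On this event, suppose $d\ge\Lambda$. The side with more known errors then has at least $3d$ screened units. Shifting the split by $2d$ away from that side loses at most $0.6d$ errors there and adds at least $0.4d$ on the other side. Hence $G_k\ge A+0.4d$. By (1) and (5),
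$$\mathrm{Reg}\ge\mathbb E[G_k-A-d/4]\ge0.15\,\mathbb Ed-O(\Lambda).\qquad∎$$

### B.3 Proof of the lower bound in Theorem 1

**Parameters.** Let $m$ be the first index with $s_m=w_m$. Since $w_{r-1}=R$, we have $m\le r-1$. Put $w_{-1}=k$ and $s_{-1}=1$. From (3),
$$s_j\varphi(w_j)=R\ \ (0\le j<m),\qquad w_{m-1}^2/\sqrt k\ge R,\qquad w_{j+1}=\sqrt{w_j}\ \ (j\ge m).\tag{6}$$
Set $W_{-1}=k/4$ and $M_j=s_j/\Lambda^{r+1}$. For $0\le j\le m$, set
$$\varepsilon_j=\frac1{\Lambda\sqrt{s_{j-1}}},\qquad W_j=\Bigl\lfloor\frac{\varepsilon_jW_{j-1}}{100}\Bigr\rfloor,\qquad\pi_j=\frac1{\Lambda^2}\min\Bigl\{1,\frac{W_{j-1}}{\varepsilon_j\sqrt k}\Bigr\}.$$
Then $W_j=\Theta(w_j/\Lambda^{j+1})$, $M_j=o(W_j)$ and $\varepsilon_j^2M_{j-1}\le\Lambda^{-2}$.

**The prior.** Start from the base profile
$$u_d=\ell_d=\frac14-\frac1\Lambda\sum_{c=1}^{\min(d,k)}\frac1{|c-k/2|+\sqrt k}.$$
Its total drop is $O(\log k/\Lambda)=o(1)$.

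For $0\le j\le m$, let $\Gamma_j$ consist of the points of $k/2+(W_{j-1}/100)\mathbb Z$ within $\Lambda\sqrt k$ of $k/2$. Let $\rho(x)=\min\{1,(x+\frac12)_+\}$. A *ramp of level $j$* has a center $z\in\Gamma_j$ and a type $(c_U,c_L)\in\{(2,1),(1,2)\}$. It subtracts
$$c_U\,\varepsilon_j\,\rho\Bigl(\frac{a-(k-z)}{W_{j-1}}\Bigr)\ \text{ from each }u_a,\qquad c_L\,\varepsilon_j\,\rho\Bigl(\frac{b-z}{W_{j-1}}\Bigr)\ \text{ from each }\ell_b.$$

Apply each ramp an independent number of times, equal to $n\ge0$ with probability $(1-\pi_j)\pi_j^n$. Finally, replace any error probability below $0.24$ by $0.24$. The resulting profile is monotone and flat, and it lies in $\mathcal P_\eta$.

Suppose, for a contradiction, that some rank-only $r$-round policy has average regret at most $R/\Lambda^{2r+6}$ under this prior. By fixing its random seed, we may take it to be deterministic. Lemma 3(b) gives
$$\mathbb E|D^r|=O(R/\Lambda^{2r+6}).\tag{7}$$
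Below, *likely* means having probability $1-o(1)$.

**Step 1: The balance point is near $k/2$.** The expected total height of the applied ramps is
$$O\Bigl(\sum_j\varepsilon_j\pi_j\bigl(1+\Lambda\sqrt k/W_{j-1}\bigr)\Bigr)=O(1/\Lambda).$$
So the total height is likely at most $\Lambda^{-1/2}$. In that case the floor at $0.24$ is inactive, even after one more ramp is added.

A level with $W_{j-1}>\Lambda\sqrt k$ has $O(1)$ ramps, and likely none of them is applied. Every other ramp changes only $O(\Lambda\sqrt k)$ of the depths up to $\lceil k/2\rceil$. The base profile is the same on both sides. By Chebyshev's inequality, it is thus likely that $H(\lfloor k/2\rfloor)=O(\sqrt{\Lambda k})$.

By Hoeffding's inequality, it is also likely that $H$ rises by at least $0.4x$ over every $x\ge\Lambda$ consecutive steps. Together, these events give $|b^*-k/2|\le\Lambda\sqrt k$.

**Step 2: Adding an undetected ramp.** Let $X_j$ count the units of $S^{j+1}$ that are lower with depth greater than $b^*-W_j$, or upper with depth greater than $a^*-W_j$. Note that $X_{-1}=0$.

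Fix $0\le j\le m$, and assume that $X_{j-1}\le M_{j-1}$ is likely. Write $W=W_{j-1}$ and $\varepsilon=\varepsilon_j$.

Represent the experiment by a triple $\omega$ consisting of the ramp multiplicities, the transcript of the first $j$ rounds, and independent uniform variables $\xi_i\in[0,1]$. A unit $i\notin S^j$ is an error when $\xi_i<e_i$.

For a ramp $q$ of level $j$, let $\omega^q$ be $\omega$ with the multiplicity of $q$ increased by one. The sets $S^j$ and $S^{j+1}$ are the same in $\omega$ and $\omega^q$. The outcomes differ only in that some errors outside $S^j$ are removed.

Let $\mathcal L_q(\omega)$ be the likelihood ratio of the transcript under the new profile to the old one. Raising a multiplicity by one multiplies its prior probability by $\pi_j$. So for every function $\Phi\ge0$,
$$\mathbb E\Phi\ge\pi_j\,\mathbb E[\mathcal L_q(\omega)\,\Phi(\omega^q)].\tag{8}$$

Let $z(\omega)$ be a point of $\Gamma_j$ nearest to $b^*$. Let $\mathcal E_j$ be the event that the following three conditions hold. Each is likely, for the reason given.

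1. *The events of Step 1 hold, and $X_{j-1}\le M_{j-1}$.* In particular, $|z(\omega)-b^*|\le W/100$.

2. *Both ramps centered at $z(\omega)$ have $\mathcal L_q\ge1/2$.* For a fixed $q$, each screening of a unit altered by $q$ adds to $\log\mathcal L_q$ a term of size $O(\varepsilon)$ and conditional mean $O(\varepsilon^2)$. Since $\varepsilon^2M_{j-1}\le\Lambda^{-2}$, Azuma's maximal inequality keeps the first $M_{j-1}$ partial sums above $-\log2$, except with probability $e^{-\Omega(\Lambda^2)}$. Take a union bound over $q$. Under condition 1, every unit of $S^j$ altered by a ramp at $z(\omega)$ is counted by $X_{j-1}$.

3. *For every $q$, the number of errors removed from any depth prefix of length at most $k$, or from either side of $S^{j+1}$, is $\nu+o(\nu+\varepsilon W)$.* Here $\nu$ is its mean given the multiplicities and the transcript. The removals are conditionally independent, so Bernstein's inequality and a union bound give deviations $O(\sqrt{\nu\log k}+\log k)$.

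Take $\omega\in\mathcal E_j$, and let $q$ have center $z=z(\omega)$ and type $(2,1)$. Let $H^q$ and $b'$ be the balance function and balance point of $\omega^q$.

Suppose $|b-b^*|\le\varepsilon W$, so that $|b-z|\le(0.01+o(1))W$. The sum of $\rho$ over the first $b$ lower units lies in $[0.119W,0.131W]$. So does its sum over the first $k-b$ upper units. Omitting the units of $S^j$ changes these sums by $o(W)$. Condition 3 now gives
$$\varepsilon W/10\le H^q(b)-H(b)\le\varepsilon W/6.$$

Apply the first inequality at $b=b^*$, and recall that $H^q$ has steps of at most 2. Apply the second at $b=b^*-\lfloor\varepsilon W\rfloor$, where $H(b)\le1-0.4\lfloor\varepsilon W\rfloor$. We obtain
$$3W_j\le b^*-b'\le\varepsilon W.\tag{9}$$
By symmetry, type $(1,2)$ gives the same bounds for $b'-b^*$. In both cases $|b'-z|\le W/50$.

Any point is within $W/50$ of the centers of at most ten ramps of level $j$. Apply (8) to $\Phi\cdot\mathbf 1\{|b^*-\text{center of }q|\le W/50\}$ and sum over $q$. This proves the following statement.

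> **Transfer.** Let $\Phi\ge0$ and $\mathcal A\subseteq\mathcal E_j$. Suppose that for every $\omega\in\mathcal A$, one of the two ramps $q$ at $z(\omega)$ has $\Phi(\omega^q)\ge f$. Then $\mathbb E\Phi\ge\pi_jf\,\mathbb P(\mathcal A)/20$.

**Step 3: For $j<m$, it is likely that $X_j\le M_j$.** We induct on $j$, so Step 2 is available. Let $\Phi=v\min(X,w)$ be the quantity in Lemma 2 with $w=W_j$. Then $\mathbb E\Phi=O(R/\Lambda^{2r+6})$.

Let $\mathcal A=\mathcal E_j\cap\{X_j>M_j\}$. On $\mathcal A$, at least $M_j/2$ of the counted units lie on one side. Choose type $(2,1)$ if it is the lower side, and type $(1,2)$ otherwise. By (9), these units are far in $\omega^q$.

We bound $v(\omega^q)$ in two ways, using that the base profile and all ramps are monotone. First, the depths that define $v(\omega^q)$ lie in the linear part of $q$ on both sides, so
$$v(\omega^q)\ge\varepsilon W_j/W.$$
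Second, these depths are within $\Lambda\sqrt k+O(W_j)$ of $k/2$, so the base profile gives
$$v(\omega^q)=\Omega\bigl(\varphi(W_j)/\Lambda^2\bigr).$$
Use the first bound if $W\le\varepsilon\sqrt k$ and the second otherwise. In either case, $\pi_jv(\omega^q)=\Omega(\varphi(W_j)/\Lambda^4)$. Transfer and (6) yield
$$\mathbb E\Phi=\Omega\Bigl(\frac{M_j\varphi(W_j)}{\Lambda^4}\,\mathbb P(\mathcal A)\Bigr)=\Omega\Bigl(\frac R{\Lambda^{2r+5}}\,\mathbb P(\mathcal A)\Bigr).$$
Hence $\mathbb P(\mathcal A)=O(1/\Lambda)$, which completes the induction.

**Step 4: It is likely that $K^{m+1}\ge W_m$.** Apply Step 2 with $j=m$, and take $\Phi=|D^r|$. Each screening changes the imbalance by at most 1, so $|D^r-D^{m+1}|\le K^{m+1}$. By (7), it is likely that $|D^r|\le W_m$. It therefore suffices to show that
$$\mathcal A=\mathcal E_m\cap\{K^{m+1}<W_m,\ |D^r|\le W_m\}$$
has probability $o(1)$. On $\mathcal A$, we have $|D^{m+1}|\le2W_m$.

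At most $k-W/2$ units are lower with depth at most $z-W/4$ or upper with depth at most $k-z-W/4$. Every other unit has $\rho\ge1/4$. On $\mathcal A$, round $m+1$ screens at least $W/2-W_m-M_{m-1}\ge W/3$ of these other units.

Let $y_U$ and $y_L$ be the sums of $\rho$ over the upper and lower units screened in that round. Then $y_U+y_L\ge W/12$. By symmetry, assume $y_U\ge y_L$. By condition 3, the ramp of type $(2,1)$ changes $D^{m+1}$ in absolute value by
$$(1+o(1))\,\varepsilon(2y_U-y_L)\ge(1-o(1))\,\varepsilon W/24\ge4W_m.$$
It leaves $K^{m+1}$ unchanged, so $\Phi(\omega^q)\ge W_m$. By (6),
$$\pi_mW_m=\Omega\bigl(\Lambda^{-2}\min\{W_m,\,W_{m-1}^2/\sqrt k\}\bigr)=\Omega(R/\Lambda^{2r+2}).$$
Transfer and (7) give $\mathbb P(\mathcal A)=o(1)$.

**Step 5: Outcome noise forces a reserve in every later round.** Put $T_j=w_{j-1}/\Lambda^{r+1}$. We show that $K^j\ge T_j$ is likely for $m+1\le j\le r$. Step 4 gives the case $j=m+1$.

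For $m+1\le j<r$, the event $\{K^j\ge T_j,\ K^{j+1}<T_{j+1}\}$ is determined by the first $j$ rounds. On this event, round $j+1$ screens at least $T_j/2$ units. Condition on the profile and the first $j$ rounds. By anti-concentration and (6), the probability that $|D^{j+1}|\le2T_{j+1}$ is
$$O\bigl(T_{j+1}/\sqrt{T_j}\bigr)=o(1).$$
Otherwise $|D^r|>T_{j+1}$, which has probability $o(1)$ by (7). This proves the induction step.

We conclude that $K^r\ge T_r>0$ is likely. This contradicts $K^r=0$. The average regret therefore exceeds $R/\Lambda^{2r+6}=k^{\gamma_r}/(\log k)^{4r+12}$ for all large $k$. ∎

### B.4 Proof of Corollary 1

Take $\gamma=\gamma_r$. Since $x_j\ge\gamma$, each of the $r-1$ steps of (2) subtracts at least $\gamma/2$. This gives $\gamma\le2/(r+1)$, with equality for $r=1$. For $r\ge2$, equality holds exactly when every step subtracts $\gamma/2$. That is equivalent to $x_{r-2}=3/(r+1)\ge1/2$, or $r\le5$.

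For small $\gamma$, the recursion has three phases.

1. While $x_j\ge1/2$, it subtracts $\gamma/2$. This takes $1/\gamma+O(1)$ steps.
2. Next, $y_j=\gamma+\frac12-x_j$ starts in $(\gamma,3\gamma/2]$ and grows by a factor $3/2$ per step until $y_j\ge x_j$. This takes $\log_{3/2}(1/\gamma)+O(1)$ steps and ends with $x_j\in[1/8,1/2]$.
3. Finally, $x_j$ halves until it reaches $\gamma$. This takes $\log_2(1/\gamma)+O(1)$ steps.

So $r=1/\gamma_r+\Theta(\log(1/\gamma_r))$, which gives both asymptotic claims.

By monotonicity, $\gamma_r\le\gamma$ exactly when (2), run with parameter $\gamma$, has $x_{r-1}\le\gamma$. For $\gamma=1/2,\ 1/4,\ 1/8$, this first happens at $x_2=1/2$, $x_6=3/16$ and $x_{12}=13/128$, respectively. ∎

## C Algorithm and Proof of the Upper Bound

For $r=1$, allocating to the top $B$ units has regret at most $k$, by (1). Let $r\ge2$. We may assume that $k$ is even, since by Proposition 1 discarding one screening lowers $V^*$ by at most 1. Put
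$$h_0=k/2,\qquad h_j=\lceil\Lambda^{2j}w_j\rceil\ \ (j\ge1),\qquad n_j=\lfloor s_j/\Lambda\rfloor.$$
For $j\le r-2$, both $n_j$ and $h_{j+1}$ are $o(h_j)$.

With $K$ screenings left, *split $a$* is the plan to screen the $a$ shallowest unscreened upper units and the $K-a$ shallowest unscreened lower units. Let $d(a)$ be the final imbalance that this plan would produce. It is nondecreasing in $a$, with steps of at most 2.

**Algorithm 1.** Start with $K=k$ and $\hat a=k/2$. For $j=0,\dots,r-2$, perform steps 1 and 2 together as round $j+1$, followed by step 3.

1. **Commit.** Screen the $\hat a-h_j$ shallowest unscreened upper units and the $K-\hat a-h_j$ shallowest unscreened lower units.
2. **Probe.** On each side, call the next $2h_j$ unscreened units the *window*. Screen a uniformly random subset of $n_j$ units from each window. Set $K=2h_j-2n_j$.
3. **Replan.** Estimate the number of errors in each prefix of each window as $2h_j/n_j$ times the number of probed errors in that prefix. Combine these estimates with the known outcomes to obtain an estimate $\hat d(a)$ for every split. Choose $\hat a\in[h_{j+1},K-h_{j+1}]$ to minimize $|\hat d(\hat a)|$.

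In round $r$, carry out split $\hat a$. Return the tentative allocation.

*Proof of the upper bound in Theorem 1.* We bound the two terms in Lemma 3(a). After a commit step, exactly $k-2h_j$ units have been selected, so both windows lie within depth $k$.

*Step 1: The imbalance.* Let $U_0$ and $L_0$ count the errors in the first halves of the two windows. With probability $1-O(k^{-2})$, the following hold in every round.

- We have $U_0,L_0\ge\eta h_j/2$. Indeed, the windows are chosen before their outcomes are seen, and all their error probabilities are at least $\eta$.
- We have $\max_a|\hat d(a)-d(a)|=O(h_j\sqrt{\log k/n_j})=o(h_{j+1})$, by Hoeffding's inequality for sampling without replacement [8].

On this event, we show by induction that the split chosen after round $j+1$ has $|d(\hat a)|=o(h_{j+1})$. It suffices to prove that $d(h_{j+1})<0<d(K-h_{j+1})$, since then some permitted split has $|d|\le1$.

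Let $D_0$ be the imbalance after the commit step. Split $h_{j+1}$, together with the probes, covers the first half of the lower window and only $o(h_j)$ units of the upper window. Hence
$$d(h_{j+1})\le D_0-L_0+o(h_j).$$
For $j=0$ this is negative, because $D_0=0$. For $j\ge1$, the induction hypothesis says that $D_0+U_0-L_0=o(h_j)$. The right side is then $-U_0+o(h_j)$, which is again negative. The other inequality is symmetric.

It follows that $\mathbb E|D(S_k)|=O(h_{r-1})=O(R\Lambda^{2r})$. The argument also shows that $|D_0|\le2h_j$ in every round, on the same event.

*Step 2: The probes.* List the screenings of each round with the committed units first, in order of depth. Committed units, and all units in round $r$, then contribute zero to the sum in Lemma 3(a).

Let $b_1$ and $b_2$ be the smallest and largest depths in the lower window of round $j+1$. Each lower probe contributes at most $\ell_{b_1}-\ell_{b_2}$.

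Let $P=2\sum_{i<j}n_i$ be the number of earlier probes. After the commit step, the screened set has $k-2h_j$ units. It consists of an upper prefix, the lower prefix of length $b_1-1$, and at most $P$ other units. Also $b_2-b_1+1\le2h_j+P$. So for $b_1\le b\le b_2$, this set differs in at most $4h_j+3P$ units from the band with $b$ lower and $k-b$ upper units. On the event of Step 1, we therefore have
$$|H(b)|\le6h_j+3P\qquad\text{for all }b_1\le b\le b_2.$$

For each fixed $b$, $H(b)$ is a signed sum of $k$ independent Bernoulli variables with means in $[\eta,1-\eta]$. Anti-concentration gives $\mathbb P(b_1\le b\le b_2)=O(\varphi(h_j+P))$. Since the total drop of $\ell$ is at most 1,
$$\mathbb E[\ell_{b_1}-\ell_{b_2}]=\sum_{b<k}(\ell_b-\ell_{b+1})\,\mathbb P(b_1\le b<b_2)=O\bigl(\varphi(h_j+P)\bigr).$$
The upper side is symmetric. As $\varphi$ is subadditive, the probes of round $j+1$ contribute
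$$O\Bigl(s_j\varphi(h_j)+\sum_{i<j}s_j\varphi(s_i)\Bigr).$$

By (3), $s_j\varphi(h_j)=O(\Lambda^{2j}R)$. Also $s_i\varphi(s_i)\le s_i\varphi(w_i)\le R$ for every $i$, and so
$$s_j\varphi(s_i)\le\max\{s_i\varphi(s_i),\,s_j\varphi(s_j)\}\le R.$$
Summing over the rounds, Lemma 3(a) gives $\mathrm{Reg}=O(R\Lambda^{2r})=O\bigl(k^{\gamma_r}(\log k)^{4r}\bigr)$. ∎
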